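# Stable Explanations for Monotonic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

When the feature values of an instance only increase, the prediction of a monotonic classifier with $M$ classes changes at most $M-1$ times. This paper asks how many times its formal explanation must change. For two classes and $N$ features, the standard algorithm can make $\Theta(2^N)$ changes, or $e^{(2+o(1))\sqrt N}$ if its feature order is random. The best possible assignment of explanations to instances makes $\tilde\Theta(bN^2)$ changes for $b$-bit features and $\Theta(2^N)$ for unbounded precision. With a random seed, the optimum is $\Theta(N\log N)$. A third class leaves the upper bounds intact for contrastive explanations. For abductive explanations, it makes the problem equivalent to a well-known abstraction of the polynomial Hirsch conjecture. In that case the paper constructs explainers with quasi-polynomially many changes.

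## 1 Introduction

Monotonicity is imposed on classifiers so that their decisions evolve predictably. An applicant whose record keeps improving moves from rejection to acceptance at most once. Marques-Silva et al. (2021) showed that monotonicity also makes decisions easy to explain: one abductive explanation (AXp) or contrastive explanation (CXp) can be found with two classifier calls per feature. Later work studied other tractable families (Cooper & Marques-Silva, 2021), query complexity (Blanc et al., 2022), probabilistic explanations (Arenas et al., 2022) and smallest explanations (El Harzli et al., 2023).

These results treat one instance at a time. An applicant who returns with a better record receives a second explanation, and may expect it to resemble the first. An instance usually has many explanations, and the algorithm of Marques-Silva et al. chooses among them by an arbitrary order of the features. Can the choice be made so that explanations, like predictions, change rarely along every increasing sequence of instances? To our knowledge, this question has not been considered. We call the number of changes the *churn*.

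This paper answers the question in three steps. First, it determines the churn of the existing algorithm, which is superpolynomial even for a threshold on a sum. Second, it determines the best possible churn for two classes, up to logarithmic factors for bounded precision and up to constant factors otherwise. Third, it shows that with three or more classes the best churn of AXps is governed by $h(n)$, the largest length of a layer family on $n$ symbols. This function was introduced to bound the diameter of polyhedra. Table 1 summarizes the results.

| Explainer | Two classes | Fixed $M\ge3$ |
|---|---|---|
| Existing algorithm, fixed order | $\Theta(2^N)$ | $\Theta(2^N)$ |
| Existing algorithm, random order | $e^{(2+o(1))\sqrt N}$ | $e^{\Theta(\sqrt N)}$ |
| Best, unbounded precision | $\Theta(2^N)$ | $\Theta(2^N)$ |
| Best, $b$-bit features | $\tilde\Theta(bN^2)$ | from $h(N-1)-1$ to $O(b^2N^2h(2N))$ |
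| Best, with a random seed | $\Theta(N\log N)$ | from $h(N-1)-1$ to $N^{\log_2N+O(1)}$ |

*Table 1. Worst-case churn of AXps. The fourth row assumes $N\le b\le2^{N/3}$, and $\tilde\Theta$ hides powers of $\log(bN)$.*

Section 2 fixes the terminology. Section 3 develops the bounds and compares them with earlier work. Section 4 discusses their limitations.

## 2 Preliminaries

**Monotonic classification.** The features are $\mathcal F=\{1,\dots,N\}$, with $N\ge2$. Each has a totally ordered domain with a least and a greatest value. Feature space $\mathbb F$ is the product of the domains, ordered coordinatewise. It has *precision* $b$ if every domain has at most $2^b$ values. The classes are $c_1\prec\dots\prec c_M$. Every classifier $\kappa$ below is monotonic, i.e. $\mathbf u\le\mathbf v$ implies $\kappa(\mathbf u)\preccurlyeq\kappa(\mathbf v)$. The classes $c_1$ and $c_M$ are *extreme*, and the others are *intermediate*.

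We write $\mathbb F_c=\kappa^{-1}(c)$ and $[\mathbf u,\mathbf z]=\{\mathbf v:\mathbf u\le\mathbf v\le\mathbf z\}$. If $\mathbf u,\mathbf z\in\mathbb F_c$, then $[\mathbf u,\mathbf z]\subseteq\mathbb F_c$.

**Abductive and contrastive explanations.** A *complex* is a family of sets that contains $\emptyset$ and is closed under taking subsets. Its maximal members are its *facets*. If $\{i\}$ belongs to a complex $K$, the *link* of $i$ is the complex $\{S\not\ni i:S\cup\{i\}\in K\}$.

A set $S\subseteq\mathcal F$ is *free at* $\mathbf v$ if no change to the features in $S$ alters the prediction. The free sets form a complex $\Delta(\mathbf v)$. An AXp is the complement of a facet of $\Delta(\mathbf v)$ (Shih et al., 2018; Ignatiev et al., 2019), and we often name it by that facet. A CXp is a minimal set that is not free. When discussing CXps we assume that $\kappa$ is not constant.

Let $\mathbf v{\downarrow}S$ and $\mathbf v{\uparrow}S$ result from moving the features in $S$ to their least and greatest values, respectively. Then $S$ is free exactly when $\kappa(\mathbf v{\downarrow}S)=\kappa(\mathbf v{\uparrow}S)$. The algorithm $\mathsf{findAXp}$ of Marques-Silva et al. (2021) starts from $S=\emptyset$, scans the features in some order, and adds each one that keeps $S$ free.

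**Explainers and churn.** An *explainer* for $\kappa$ is a function $E$ that assigns an AXp to every point of $\mathbb F$. A *CXp explainer* is defined likewise. Explainers keep no record of earlier requests, so equal instances receive equal explanations.

A *chain* is a finite sequence $\mathbf v_0\le\mathbf v_1\le\dots$. The *churn* of $E$ is the supremum, over chains, of the number of $t$ with $E(\mathbf v_t)\ne E(\mathbf v_{t-1})$. A *seeded explainer* is a random explainer, drawn once for all instances. Its churn is the supremum, over chains, of the expected number of changes. Thus unseeded bounds cover applicants who react to their explanations, whereas seeded bounds concern chains that do not depend on the seed.

The churn *on class* $c$ considers only chains inside $\mathbb F_c$. If it is at most $\beta$ on every class, the total churn is less than $M(\beta+1)$.

**Example 1 (Running example).** Four features range over $\{0,\dots,15\}$, and an applicant is accepted if their sum is at least 15. Consider the accepted instances $(1,2,4,8+t)$ for $t=0,\dots,7$. With the order $\langle4,3,2,1\rangle$, $\mathsf{findAXp}$ returns
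$$\{1,2,3,4\},\ \{2,3,4\},\ \{1,3,4\},\ \{3,4\},\ \{1,2,4\},\ \{2,4\},\ \{1,4\},\ \{4\}.$$
Feature 1 leaves or enters the explanation at every step, although neither its value nor the decision changes.

**Layer families.** A *layer family* on $n$ symbols is a sequence $F_1,\dots,F_T$ of nonempty, pairwise disjoint families of subsets of $\{1,\dots,n\}$, subject to one condition. For every set $S$, the indices $t$ for which $F_t$ contains a superset of $S$ must form an interval. Let $h(n)$ be the largest possible $T$.

Eisenbrand et al. (2010) studied the case in which all the sets have equal size, and the Polymath 3 project dropped that requirement (Santos, 2013, Section 3). By their results, $h(n)=\Omega(n^2/\log n)$, and the graph of a polyhedron with $n$ facets has diameter less than $h(n)$. The argument of Kalai & Kleitman (1992) gives $h(n)=n^{O(\log n)}$, which also follows from Theorems 4 and 6 below.

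## 3 Stable Explanations for Monotonic Classifiers

The upper bounds in this section rest on one observation. For $\mathbf v\in\mathbb F_c$, define the complexes
$$L(\mathbf v)=\{S:\kappa(\mathbf v{\downarrow}S)=c\},\qquad U(\mathbf v)=\{S:\kappa(\mathbf v{\uparrow}S)=c\}.$$
Then $\Delta=L\cap U$. Moreover, $\Delta=L$ on class $c_M$ and $\Delta=U$ on class $c_1$.

**Proposition 1.** *If $\mathbf u\le\mathbf v$ in $\mathbb F_c$, then $L(\mathbf u)\subseteq L(\mathbf v)$ and $U(\mathbf u)\supseteq U(\mathbf v)$. Hence a set that is free at both $\mathbf u$ and $\mathbf v$ is free throughout $[\mathbf u,\mathbf v]$.*

*Proof.* Apply $\kappa$ to $\mathbf u{\downarrow}S\le\mathbf v{\downarrow}S\le\mathbf v$ and to $\mathbf u\le\mathbf u{\uparrow}S\le\mathbf v{\uparrow}S$. ∎

Along a chain in one class, each set therefore enters $\Delta$ at most once and leaves it at most once. So $\mathsf{findAXp}$ has churn at most $2^{N+1}$ on each class.

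### 3.1 The Existing Algorithm

Let $\ell_a(n)=\sum_{k=0}^n\binom nk a^k/k!$. Comparing coefficients of $a^k$ gives
$$\ell_a(0)=1,\qquad \ell_a(n)=\ell_a(n-1)+\frac an\sum_{j=0}^{n-1}\ell_a(j).\tag{1}$$
We have $\ell_a(n)\le\sum_k(an)^k/(k!)^2\le e^{2\sqrt{an}}$. The term $k=\lfloor\sqrt n\rfloor$ shows that $\ell_1(n)\ge e^{(2-o(1))\sqrt n}$.

**Theorem 1.**

*(a) With a uniformly random order as its seed, $\mathsf{findAXp}$ has churn at most $\ell_2(N)-1$ on every class, and at most $\ell_1(N)-1$ on an extreme class.*

*(b) For the classifier that tests $x_1+\dots+x_N\ge2^N-1$ on $\{0,\dots,2^N-1\}^N$, every fixed order has churn at least $2^{N-1}-1$. The random order has churn at least $\ell_1(N-1)-1$.*

*Proof.* (a) Consider a sequence of complexes on $n$ elements in which each set is present during an interval of time. A *run* is a maximal interval on which the output is constant. We show by induction that the expected number of runs is at most $\ell_2(n)$. The case $n=0$ is clear.

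Let $I_i$ be the interval during which $\{i\}$ is present. We may assume that every $I_i$ is nonempty, since otherwise $i$ can be discarded. Suppose that $i$ comes first in the order.

- During $I_i$, the algorithm takes $i$ and proceeds on its links, which again have the interval property. This contributes at most $\ell_2(n-1)$ expected runs.
- Before $I_i$, the only elements present are those whose intervals start strictly earlier. If there are $p_i$ of them, this contributes at most $\ell_2(p_i)$.
- After $I_i$, the same holds for the $s_i$ elements whose intervals end strictly later.

The $k$th smallest of the $p_i$ is at most $k-1$, and likewise for the $s_i$. Averaging over $i$ and using (1) completes the induction.

On an extreme class the complexes are nested, and so are their links. Either the second contribution is absent for all $i$, or the third is. This gives (1) with $a=1$.

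(b) Let $n=N-1$ and $\mathbf v_t=(1,2,\dots,2^{n-1},2^n+t)$ for $0\le t<2^n$. A set $S$ is free at $\mathbf v_t$ exactly when $N\notin S$ and $\sum_{i\in S}2^{i-1}\le t$. Thus the subsets of $\{1,\dots,n\}$ appear one at a time, in binary order. Call this sequence of complexes $C_n$. With the decreasing order, the output at time $t$ is the set with binary code $t$, so it changes at every step. Since the classifier is symmetric, every order has such a chain.

Now let the order be random, with $i$ first among $1,\dots,n$. The part before $I_i$ is $C_{i-1}$. The links during $I_i$ form a copy of $C_{n-1}$, possibly with repeated terms. No run meets both parts. So the expected number of runs satisfies (1) with $a=1$, and equals $\ell_1(n)$. ∎

### 3.2 Explaining Extreme Classes

The next construction handles the AXps of an extreme class and the CXps of any class. In both cases, the explanations on $\mathbb F_c$ are the complements of the facets of
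$$\Gamma(\mathbf v)=A(\mathbf v)\cup B(\mathbf v),$$
where the complex $A$ grows with $\mathbf v$ and the complex $B$ shrinks. For AXps, one of the two is $\Delta$ and the other is $\{\emptyset\}$. For CXps, take
$$A=\{\emptyset\}\cup\{S:\mathcal F\setminus S\notin U\},\qquad B=\{\emptyset\}\cup\{S:\mathcal F\setminus S\notin L\}.$$

Algorithm 1 orders sets instead of features. It gives $S$ the weight $w(S)=(8N)^{|S|}$, and the weight of a family is the sum over its members.

> **Algorithm 1: Explaining by a weighted ranking**
>
> 1. Once and for all, rank the subsets of $\mathcal F$ by drawing them without replacement, with probabilities proportional to $w$.
> 2. Given $\mathbf v$, return the complement of the first-ranked facet of $\Gamma(\mathbf v)$.

Define the *label* of $\mathbf v$ to be $(\lfloor\log_2w(A(\mathbf v))\rfloor,\lfloor\log_2w(B(\mathbf v))\rfloor)$. Both weights lie between $1$ and $(1+8N)^N$, and both vary monotonically. So every chain in $\mathbb F_c$ splits into $O(N\log N)$ segments of constant label.

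**Proposition 2.** *Let $\mathbf u\le\mathbf z$ in $\mathbb F_c$ have the same label. There is a random variable $R$, with $\Pr[R>r]\le(7/8)^r$ for all integers $r\ge0$, such that Algorithm 1 makes at most $4R$ changes on every chain in $[\mathbf u,\mathbf z]$.*

*Proof.* Let $G=A(\mathbf z)\cup B(\mathbf u)$ and $H=A(\mathbf u)\cup B(\mathbf z)$. Then $H\subseteq\Gamma(\mathbf v)\subseteq G$ on $[\mathbf u,\mathbf z]$. Equality of the labels gives
$$w(G)\le2w(A(\mathbf u))+2w(B(\mathbf z))\le4w(H).$$
Every non-facet of $G$ arises by deleting one element from a member of $G$. So the non-facets weigh at most $Nw(G)/(8N)=w(G)/8$. Hence the family $P$ of facets of $G$ that lie in $H$ weighs at least $w(G)/8$. Its members are facets of $\Gamma(\mathbf v)$ throughout $[\mathbf u,\mathbf z]$.

Restrict the ranking to $G$, and let $R$ be the position of the first member of $P$. Until that member appears, each draw from $G$ falls in $P$ with probability at least $1/8$. This gives the tail bound.

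On $[\mathbf u,\mathbf z]$, the output is determined by which of the first $R$ members of $G$ are facets. Along a chain, each set is absent from $\Gamma$ during an interval. A set $S$ is a facet when all its proper supersets are absent and $S$ is present. This happens on a difference of two intervals, so the status of $S$ changes at most four times. ∎

As $\mathbb E R\le8$, each segment has $O(1)$ expected changes. With precision $b$ there are at most $2^{2bN}$ pairs $(\mathbf u,\mathbf z)$, and $2^{2bN}(7/8)^{11bN}<1$. So some ranking has $R\le11bN$ for all the pairs at once. This proves the following.

**Theorem 2.** *For the AXps of an extreme class, and for the CXps of any class, there is a seeded explainer with churn $O(N\log N)$ on that class. With precision $b$, there is an unseeded explainer with churn $O(bN^2\log N)$ on that class.*

For AXps, the first bound is optimal and the second is nearly so. In particular, the dependence on precision cannot be removed.

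**Theorem 3.** *For all large $N$, each of the following holds for some two-class monotonic classifier with $N$ features.*

*(a) Every explainer has churn at least $2^{N-2}-1$.*

*(b) The precision is any prescribed integer $b$ with $5\log_2N\le b\le2^{N/3}$, and every explainer has churn $\Omega(bN^2/\log^2(bN))$.*

*(c) Every seeded explainer has churn $\Omega(N\log N)$.*

(See the appendix for the proof.)

**Complexity.** Algorithm 1 ranks $2^N$ sets. If the classifier is given as a circuit, polynomial churn can also be obtained from a SAT reasoner and a short seed.

**Proposition 3.** *On an extreme class of a monotonic classifier given by a circuit, churn $O(N^3)$ is achieved with a seed of $3N$ bits and $O(N)$ polynomial-size SAT calls per AXp.*

*Proof.* Identify subsets of $\mathcal F$, elements of $\mathrm{GF}(2^N)$ and $N$-bit integers. The seed is a uniformly random polynomial $g$ of degree at most 2, whose values are uniform and 3-wise independent. Among the largest free sets, choose the one for which $(g(S),S)$ is lexicographically least. Two copies of the circuit express that $S$ is free, so binary search finds this set with $O(N)$ calls.

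The complexes along a chain are nested. Reversing time if necessary, list their members in order of appearance, breaking ties in a fixed way. Every change is caused by a new set $S$ such that no earlier set $S'$ of the same size has $g(S')<g(S)$.

Suppose there are $m\ge1$ earlier sets of that size. Given $g(S)=j\ge1$, the events $g(S')<j$ are pairwise independent, each with probability $j2^{-N}$. By Chebyshev's inequality, none occurs with probability at most $2^N/(mj)$. Averaging over $j$, including $j=0$, gives at most $2^{-N}+N/m$. Summing over $m<2^N$ and over the $N+1$ sizes, and adding one for the first set of each size, gives $O(N^3)$. ∎

### 3.3 Explaining Intermediate Classes

For an intermediate class, $\Delta$ is the intersection of a growing and a shrinking complex. This is enough to simulate any layer family.

**Theorem 4.** *There is a three-class monotonic classifier with $N$ features and precision $N$, together with a chain of $h(N-1)$ instances of class $c_2$, no two of which share an AXp.*

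*Proof.* Let $F_1,\dots,F_T$ be a longest layer family on $\{1,\dots,N-1\}$, so that $T\le2^{N-1}$. Let $K_t$ consist of all subsets of members of $F_t$. Write $K_{\le t}=\bigcup_{s\le t}K_s$ and $K_{\ge t}=\bigcup_{s\ge t}K_s$. Every feature has domain $\{0,\dots,T+1\}$, and $\mathbf v_t=(t,\dots,t)$ for $1\le t\le T$. With $S$ ranging over subsets of $\mathcal F$, define
$$\kappa(\mathbf x)=\begin{cases}c_1&\text{if }\mathbf x\le\mathbf v_t{\downarrow}S\text{ for some }t\text{ and }S\notin K_{\le t},\\ c_3&\text{if }\mathbf x\ge\mathbf v_t{\uparrow}S\text{ for some }t\text{ and }S\notin K_{\ge t},\\ c_2&\text{otherwise.}\end{cases}$$
The sets $S$ in this definition are nonempty. So the first case requires a zero coordinate. The second requires a coordinate equal to $T+1$ and forbids zeros. Hence $\kappa$ is well defined and monotonic, and $\kappa(\mathbf v_t)=c_2$.

By definition, $L(\mathbf v_t)\subseteq K_{\le t}$. Conversely, let $S\in K_{\le t}$ and suppose that $\mathbf v_t{\downarrow}S\le\mathbf v_s{\downarrow}S'$. The zero coordinates give $S'\subseteq S$. Since $N\notin S$, coordinate $N$ gives $t\le s$. Thus $S'\in K_{\le s}$, and the first case does not apply to $\mathbf v_t{\downarrow}S$.

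So $L(\mathbf v_t)=K_{\le t}$, and symmetrically $U(\mathbf v_t)=K_{\ge t}$. The interval condition now gives $\Delta(\mathbf v_t)=K_t$. The facets of $K_t$ belong to $F_t$, and the layers are disjoint. ∎

With three classes, even seeded explainers therefore need churn $\Omega(N^2/\log N)$ for AXps, while $O(N\log N)$ suffices for CXps.

A converse must make one choice of explanations that works for all chains together. Call a pair $\mathbf u\le\mathbf z$ in $\mathbb F_c$ *calm* if all points of $[\mathbf u,\mathbf z]$ have a common AXp.

**Proposition 4.** *If $\mathbf u_0\le\dots\le\mathbf u_m$ lie in $\mathbb F_c$ and no consecutive pair is calm, then $m\le h(2N)+2$.*

*Proof.* Let $G_j$ be the union of $\Delta(\mathbf v)$ over $\mathbf v\in[\mathbf u_{j-1},\mathbf u_j]$. Suppose that $S\in G_i\cap G_k$ and $i<j<k$. By Proposition 1, $S$ is free throughout $[\mathbf u_{j-1},\mathbf u_j]$. So $S\in G_j$, and $S$ is not a facet of $G_j$, since otherwise that pair would be calm. Hence $J_S=\{j:S\in G_j\}$ is an interval, and $S$ can be a facet only at its endpoints. In particular, $\emptyset$ is not a facet of $G_j$ for $1<j<m$.

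Use the $2N$ symbols $\mathcal F\times\{0,1\}$. A *signing* of $S$ is a set $\{(i,\epsilon_i):i\in S\}$, and its parity is that of $\sum_i\epsilon_i$. For $1<j<m$, form $F_j$ as follows. For each facet $S$ of $G_j$, include its even signings if $j=\min J_S$, and its odd signings otherwise. These layers are nonempty and disjoint.

Only signings have supersets in the layers, and a signing of $S$ can have one in $F_j$ only if $j\in J_S$. It does have one whenever $S$ is a non-facet of $G_j$: extend $S$ to a facet, and use an added element to adjust the parity. The relevant indices are thus $J_S\cap\{2,\dots,m-1\}$, possibly without the endpoints of $J_S$. They form an interval, so $m-2\le h(2N)$. ∎

**Theorem 5.** *With precision $b$, every monotonic classifier has an explainer with churn $O(b^2N^2h(2N))$ on each class.*

*Proof.* For $\mathbf v\in\mathbb F_c$, let $\delta(\mathbf v)$ be the largest $m$ for which a sequence as in Proposition 4 has $\mathbf u_m\le\mathbf v$. The function $\delta$ is nondecreasing and takes at most $h(2N)+3$ values. If $\mathbf u\le\mathbf z$ and $\delta(\mathbf u)=\delta(\mathbf z)$, then the pair is calm, since otherwise $\mathbf z$ would extend a longest sequence for $\mathbf u$.

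Fix a common AXp for each calm pair, and fix a ranking of the points of $\mathbb F_c$. Among the points with the same value of $\delta$ as $\mathbf v$, let $D^-(\mathbf v)$ be those that are $\le\mathbf v$, and let $D^+(\mathbf v)$ be those that are $\ge\mathbf v$. The first-ranked points of these two sets form a calm pair enclosing $\mathbf v$. Return the AXp of that pair.

While $\delta$ is constant along a chain, $D^-$ grows and $D^+$ shrinks. Such a stretch splits into $O(bN)$ segments on which each cardinality varies by a factor of at most 2.

Let $r=2bN+2$, and consider nonempty sets $D\subseteq D'$ with $|D'|\le2|D|$. Under a uniformly random ranking, the first $r$ points of $D'$ all miss $D$ with probability at most $2^{-r}$. At most $2\cdot2^{2bN}$ such pairs arise from the endpoints of segments, so some ranking avoids all these events. For that ranking, each of the two selected points takes at most $r$ values per segment, and its rank varies monotonically. There are therefore $O(b^2N^2)$ changes for each value of $\delta$. ∎

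Theorems 4 and 5 together give the following.

**Corollary 1.** *These statements are equivalent.*

1. *All three-class monotonic classifiers have explainers with churn polynomial in $N$ and $b$.*
2. *All monotonic classifiers have explainers with churn polynomial in $M$, $N$ and $b$.*
3. *The function $h$ is polynomially bounded.*

*Each of them implies the polynomial Hirsch conjecture.*

### 3.4 Intermediate Classes with Arbitrary Domains

Theorem 5 does not cover real-valued features. We now show that a seed gives quasi-polynomial churn for all domains.

A *system* on $n$ elements is a poset with two complexes $L(\mathbf v)$ and $U(\mathbf v)$ on those elements at each point, where $L$ grows and $U$ shrinks. A *rule* assigns to each point a probability distribution $\rho(\mathbf v)$ on the facets of $L(\mathbf v)\cap U(\mathbf v)$. Its *variation* is the supremum over chains of $\sum_t\|\rho(\mathbf v_t)-\rho(\mathbf v_{t-1})\|$, where $\|\cdot\|$ is half the $\ell_1$ norm.

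The idea is to give the rule for each link a clock that measures its accumulated variation, and to follow the links whose clocks are near the median. The median never runs backwards, so switching between links does not restart the count.

**Proposition 5.** *Every system on at most $n$ elements has a rule with variation at most $V(n)$, where $V(0)=0$ and*
$$V(n)=\Big(1+\frac1n\Big)\big(V(n-1)+8n^2\big)+(2n+1)V(\lfloor n/2\rfloor)+2n.\tag{2}$$

*Proof.* We use induction on $n$, noting that $V$ is nondecreasing. At a point $\mathbf v$, call an element $i$ *early* if $\{i\}\notin L$, *active* if $\{i\}\in L\cap U$, and *late* if $\{i\}\in L\setminus U$. Along a chain, each element moves only forward through these three states. So the *pattern* of all $n$ states changes at most $2n$ times. The steps that change it contribute at most $2n$ to the variation.

Call a pattern *central* if fewer than $n/2$ elements are early and fewer than $n/2$ are late. Any other pattern has at most $n/2$ active elements. On the points with that pattern, restrict the system to the active elements and apply induction. Steps within non-central patterns contribute the middle term of (2).

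For each $i$, the links of $i$ in $L$ and $U$ form a system on the points where $i$ is active. Apply induction and add $i$ to each facet. This gives a rule $\rho_i$ on those points with variation at most $V(n-1)$. Let $\phi_i(\mathbf v)\in[0,V(n-1)]$ be the supremum of its variation along chains ending at $\mathbf v$. If $i$ is active at both $\mathbf u$ and $\mathbf v$, and $\mathbf u\le\mathbf v$, then
$$\|\rho_i(\mathbf v)-\rho_i(\mathbf u)\|\le\phi_i(\mathbf v)-\phi_i(\mathbf u).\tag{3}$$
Put $\phi_i=-\infty$ where $i$ is early and $\phi_i=+\infty$ where it is late. Then $\phi_i$ is nondecreasing on the whole poset.

At a point with a central pattern, define the real number $\phi$ by
$$\sum_{i=1}^n\tanh\frac{\phi_i-\phi}{4n}=0.\tag{4}$$
By centrality, the left side decreases strictly in $\phi$, from a limit of at least $1$ to a limit of at most $-1$. So the solution exists and is unique. It is nondecreasing on the points with central patterns, because every $\phi_i$ is. Since $n(1-\tanh n)<1$, it lies in $[-4n^2,V(n-1)+4n^2]$. With $i$ ranging over the active elements, let
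$$q_i=\operatorname{sech}^2\frac{\phi_i-\phi}{4n},\qquad Q=\sum_iq_i,\qquad p_i=q_i/Q,\qquad\rho=\sum_ip_i\rho_i.$$

Suppose that $\mathbf u\le\mathbf v$ have the same central pattern. Interpolate the active $\phi_i$ and $\rho_i$ linearly between the two points, and define $\phi$, $p_i$ and $\rho$ by the same formulas. Write primes for derivatives along this interpolation. By (3), $\|\rho_i'\|\le\phi_i'$. Differentiating (4) gives $\phi'=\sum_ip_i\phi_i'$.

The derivative of $\ln\operatorname{sech}^2x$ has absolute value at most 2, so $|q_i'|\le q_i(\phi_i'+\phi')/(2n)$. Consequently $\sum_i|p_i'|\le(2/Q)\sum_i|q_i'|\le2\phi'/n$, and
$$\|\rho'\|\le\sum_ip_i\|\rho_i'\|+\frac12\sum_i|p_i'|\le\Big(1+\frac1n\Big)\phi'.$$
Integration gives $\|\rho(\mathbf v)-\rho(\mathbf u)\|\le(1+1/n)(\phi(\mathbf v)-\phi(\mathbf u))$. As $\phi$ is nondecreasing, these steps together contribute at most the first term of (2). ∎

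Dividing (2) by $n+1$ and summing gives $V(n)\le n(n+1)\big(2V(\lfloor n/2\rfloor)+8n+2\big)$. Hence $V(n)\le n^{\log_2n+O(1)}$.

Correlated sampling turns a rule on $\mathbb F_c$ into a seeded explainer. The seed is a sequence of independent uniform pairs $(S,y)\in2^{\mathcal F}\times(0,1)$. At $\mathbf v$, return the set in the first pair with $y<\rho(\mathbf v)(S)$. If two distributions are at distance $d$, the first pair accepted by either is accepted by both with probability $(1-d)/(1+d)\ge1-2d$. The churn is thus at most $2V(N)$, and we obtain the following.

**Theorem 6.** *Every monotonic classifier has a seeded explainer with churn at most $N^{\log_2N+O(1)}$ on each class.*

### 3.5 Related Work

Stability of explanations usually means insensitivity to small perturbations (Alvarez-Melis & Jaakkola, 2018). Luss & Dhurandhar (2021) construct a smooth sequence of sufficient explanations for a single input. Neither work bounds the changes of an exact explainer along chains. Counting output changes along a path of inputs has a precedent in long-lived consensus (Dolev & Rajsbaum, 2003). Censor-Hillel et al. (2016) use a random greedy order to maintain maximal independent sets of graphs independently of history. Their guarantee is per update, whereas a chain here can contain exponentially many updates.

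Several tools are borrowed. Recurrence (1) is familiar from randomized simplex algorithms (Kalai, 1992; Matoušek et al., 1996). Choosing the first item of a random ranking is min-hashing (Broder, 1997), and the estimate in Proposition 3 is standard there (see Pătraşcu & Thorup, 2010). The union bounds that remove the seed are ε-net arguments (Haussler & Welzl, 1987). Correlated sampling appears in Kleinberg & Tardos (2002). Disjoint covering designs, which we need for Theorem 3(c), were used by Eisenbrand et al. (2010).

The split into early, central and late phases is due to Kalai & Kleitman (1992). Their argument chooses an element after seeing the whole sequence. The median in Proposition 5 attains a bound of the same form from the current instance alone.

## 4 Conclusions & Discussion

The explanations of a two-class monotonic classifier can be made polynomially stable, given either features with polynomially many bits or a random seed. Without either, exponentially many changes can be forced. For more classes, the upper bounds persist for CXps, while the stability of AXps is equivalent to the length problem for layer families.

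Two limitations remain. First, the answer for intermediate classes is expressed through $h$, whose growth this paper does not determine. Second, the most stable explainers above are not efficient: they inspect exponentially many sets or points, and Proposition 3 needs a circuit and a SAT reasoner. With polynomially many black-box calls, the best bound proved here is $e^{O(\sqrt N)}$, which only requires shuffling the features once. We do not know whether polynomially many calls can achieve polynomial churn for two classes.

## A Appendix

The proof of Theorem 3 stores an adversary's whole game tree in one classifier. It uses two constructions.

**Proposition 6.** *Let $X\subseteq\{0,\dots,q-2\}^k$. Let $K_{\mathbf p}$, for $\mathbf p\in X$, be complexes on $n$ elements such that $\mathbf p\le\mathbf p'$ implies $K_{\mathbf p}\supseteq K_{\mathbf p'}$. Then some two-class monotonic classifier on $\{0,\dots,q-1\}^k\times\{0,1\}^n$ has $\Delta(\mathbf p,\mathbf 0)=K_{\mathbf p}$ for all $\mathbf p\in X$, where the $n$ elements are identified with the last $n$ features.*

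*Proof.* Let $\kappa(\mathbf x,\mathbf y)=c_1$ exactly when some $\mathbf p'\in X$ satisfies $\mathbf x\le\mathbf p'$ and $\{i:y_i=1\}\in K_{\mathbf p'}$. This region is closed downwards and contains $(\mathbf p,\mathbf 0)$. Raising one of the first $k$ features to $q-1$ leaves it. Raising a set $S$ of the other features stays inside it exactly when $S\in\bigcup_{\mathbf p'\ge\mathbf p}K_{\mathbf p'}=K_{\mathbf p}$. ∎

Next, number the nodes of a finite rooted tree from 0 in two preorders: $\alpha$ visits children from left to right, and $\alpha'$ visits them from right to left. Then
$$\alpha(s)\le\alpha(s')\ \text{ and }\ \alpha'(s)\le\alpha'(s')\iff s\text{ equals or is an ancestor of }s'.\tag{5}$$
So Proposition 6, with $k=2$, realizes any tree of complexes that shrink from parent to child. Paths from the root become chains.

*Proof of Theorem 3.* (a) Let $\mathcal T_j$ be the following tree. Its root carries the complex of all subsets of $j$ elements. Each node has one child for each nonempty facet of its complex, obtained by deleting that facet. Every leaf has depth $2^j-1$ and carries $\{\emptyset\}$.

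Realize $\mathcal T_{N-2}$. Given an explainer, descend from the root, always deleting the facet that it selects. Each step forces a change.

(b) Let $k=\lfloor N/4\rfloor$, and let $j$ be the largest integer with $j2^j\le bk/2$. For large $N$ we have $j\le\log_2(bN)\le N/2$ and $2^j=\Omega(bN/\log(bN))$. Take $r=\lfloor N/(2j)\rfloor$ groups of $j$ elements, numbered from 0.

A *state* is a pair $(e,s)$, where $0\le e<r$ and $s$ is a node of $\mathcal T_j$. Its complex allows no elements from the groups before $e$, any member of the complex of $s$ from group $e$, and arbitrary elements from the later groups.

View $s$ as its sequence of deletions. Cut this sequence into $k$ blocks $s^1,\dots,s^k$ of capacity $D=\lceil2^j/k\rceil$, filled from the left. Each block is a node of the complete $2^j$-ary tree of depth $D$, which has $\tau\le2^{jD+1}$ nodes. Encode the state by the $2k$ numbers
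$$e\tau+\alpha(s^l),\qquad e\tau+\alpha'(s^l)\qquad(1\le l\le k).$$
By (5), the code of $(e,s)$ is at most that of $(e',s')$ exactly when $e<e'$, or when $e=e'$ and $s$ is a prefix of $s'$. In both cases the complexes are nested as Proposition 6 requires. The domain size $q=r\tau+1$ satisfies
$$\log_2q\le jD+\log_2N+2\le b/2+\log_2b+2\log_2N+2\le b$$
for large $N$. We have used $2k+rj\le N$ features. Any remaining ones are Boolean features that occur in no complex.

For $e=0,\dots,r-1$ in turn, descend $\mathcal T_j$ from its root. At a non-leaf node, the selected facet meets group $e$ in a nonempty facet of that node's complex, and we delete it. The resulting chain forces $r(2^j-1)=\Omega(bN^2/\log^2(bN))$ changes.

(c) Let $n=N-2$ and $m=\lfloor\sqrt n\rfloor$. For each $1\le d\le n/2$, color the $d$-subsets of $n$ elements with $m$ colors so that every $(d-1)$-subset has a superset of every color. Such a coloring exists for large $n$. Under a uniformly random coloring, a given $(d-1)$-set fails with probability at most $me^{-n/(2m)}$. This event shares random choices with fewer than $n^2$ others. The Lovász local lemma applies because $e\,n^2me^{-n/(2m)}\le1$.

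Start with all sets of size at most $\lfloor n/2\rfloor$. For $d=\lfloor n/2\rfloor,\dots,1$, delete the color classes of $d$-sets one at a time, in a uniformly random order. Realize the tree of all possible histories of this process.

While $i\ge1$ colors remain at level $d$, every facet is a $d$-set. So the facet selected by any fixed explainer is deleted next with probability $1/i$. Its expected number of changes on the random chain is at least
$$\lfloor n/2\rfloor\sum_{i=1}^m\frac1i=\Omega(N\log N).$$
Averaging over the seed shows that every seeded explainer incurs this many expected changes on some fixed chain. ∎
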